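# HOW FAR A CERTIFIED REPAIR OF AN LLM JUDGE SURVIVES USAGE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recalibrated LLM judge is certified on one traffic window and then serves other traffic. A repair fitted from few labels helps some states and harms others, so a change in state frequencies can reverse its gain. We ask how large a change a repair can be certified to survive. For fine calibration contracts, the answer in Kullback–Leibler divergence is, to first order,

$$R=-\log\sum_c q_c\exp\{-n_cb_c^2/(2v_c)\},$$

where state $c$ has mass $q_c$, $n_c$ labels, drift $b_c$, and source variance $v_c$. One audit attains $R$ without knowing the drifts. It moves each state along its label residual and certifies the move, from the same labels, by counting ties with the source map. When drift signs are random, no repair survives more, even if the magnitudes are known and no certificate is required. Consequently, at Brier staleness $\varepsilon$, surviving a small shift of $\kappa$ nats costs $(2+o(1))\kappa\sum_cv_c/\varepsilon$ labels on balanced contracts. An optimal allocation ignores the traffic masses, and adaptive sampling cannot lower the constant.

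## 1 INTRODUCTION

A reliability map converts a judge's verdict and visible response attributes into a probability of quality. When the evaluated outputs change, the map can become stale. Anonymous (2026) formalizes the resulting decision on a finite contract of states: fit a repair on one label split, and deploy it if a second split certifies lower Brier risk.

That work distinguishes *calibration shift*, which changes reliability within states, from *usage shift*, which changes state masses. Its main certificate holds at the masses of one window. Its $\ell_1$ correction for uncertain masses never permits a switch in the reported replays. This leaves a question about how the two shifts interact: after we repair a calibration shift, how much usage shift can the repair withstand?

The true target map is at least as good as the source under every traffic mix, so the difficulty comes entirely from scarce labels. With $m$ states and staleness $\varepsilon$, a cellwise refit needs order $m/\varepsilon$ labels to break even. Far below that budget, nearly half of the fitted moves can point the wrong way, and the evaluator cannot tell which. We show that the tolerable shift can nevertheless be identified and certified.

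Our contributions are:

1. We give finite-sample certificates of Brier improvement that hold simultaneously over a Kullback–Leibler (KL) ball of traffic mixes. Fitting and certification use the same labels.
2. We prove a converse for every repair and every adaptive audit. For fixed allocations, it matches the certificate to first order at each profile of drift magnitudes.
3. We derive the sharp label cost of a small KL shift and an optimal allocation. In contrast, an $\ell_1$ ball of fixed radius costs order $m\log m/\varepsilon$ labels.

## 2 RELATED WORK

**Recalibration and safe adoption.** Recalibration rates are known for binned maps and for collections of related questions (Kumar et al., 2019; Sun et al., 2023; Li & Yang, 2026). Recent audits certify the benefit or harm of a map on one target distribution (Anonymous, 2026; Afrin & Shihab, 2026; Dey et al., 2026). The c-value certifies improvement over a default using the fitting data (Trippe et al., 2023). We certify improvement over a set of traffic mixes and determine how large that set can be.

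**Stability under reweighting.** The smallest KL shift that reverses a conclusion was studied by Spini (2021) and Gupta & Rothenhäusler (2023). Our *reach* is their notion applied to a repair's gain. Related work optimizes or evaluates worst-case performance (Kallus & Zhou, 2018; Duchi & Namkoong, 2021; Li et al., 2021). Guarantees for covariate reweighting typically rely on estimating a conditional loss. Ours apply when the signal-to-noise ratio in every state tends to zero, and they optimize over the repair.

**Inference without estimation.** Miscalibration and achievable risk can be assessed with fewer samples than learning requires (Lee et al., 2023; Kong & Valiant, 2018). Our tie statistic resembles the null-proportion estimator of Storey (2002). The use of entropy to control data-dependent selection follows Russo & Zou (2016), and the geometric-mean tilt in our converse goes back to Chernoff (1952).

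## 3 METHOD

### 3.1 SETTING AND REACH

The contract has $m$ states with known masses $q_c>0$ and source probabilities $f_c$. Labels requested from state $c$ are independent Bernoulli$(\eta_c)$ variables. Write

$$b_c=\eta_c-f_c,\qquad v_c=f_c(1-f_c),\qquad \|q\|_2^2=\sum_cq_c^2.$$

A *fixed allocation* uses deterministic counts $n_c$. An *adaptive audit* requests at most $B$ labels, choosing states from past labels and its own randomness. Either may output any repair $f+a$. Under a traffic mix $p$, the repair's Brier gain and the source map's staleness are

$$\Delta(p)=\sum_cp_c(2a_cb_c-a_c^2),\qquad G(p)=\sum_cp_cb_c^2.$$

Define the repair's **reach** by

$$\operatorname{reach}=\inf\{\mathrm{KL}(p\|q):\Delta(p)\le0\},\qquad \inf\emptyset=\infty.$$

The mix may depend on both the repair and the true reliabilities. We use the Gibbs variational identity

$$-\log\sum_cq_ce^{-x_c}=\min_p\Big\{\sum_cp_cx_c+\mathrm{KL}(p\|q)\Big\}.\tag{1}$$

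**Proposition 1 (From a direction to a repair).** *Suppose $d\in\mathbb R^m$ and $\widehat\kappa$ satisfy*

$$\sum_cq_ce^{-b_cd_c}\le e^{-\widehat\kappa}.\tag{2}$$

*For $0\le\kappa<\widehat\kappa$, let $D=\max_{\mathrm{KL}(p\|q)\le\kappa}\sum_cp_cd_c^2$. Then $D>0$, and the repair $\operatorname{clip}_{[0,1]}\{f+(\widehat\kappa-\kappa)d/D\}$ satisfies*

$$\Delta(p)\ge(\widehat\kappa-\kappa)^2/D\qquad\text{whenever }\mathrm{KL}(p\|q)\le\kappa.$$

It therefore suffices to certify the single inequality (2). All proofs are in Appendix A.

### 3.2 CERTIFICATION BY TIES

Suppose first that $f_c=1/2$ and that $d_c=\sum_i(Y_{ci}-f_c)/v_c$. For small drift, $e^{-b_cd_c}$ has mean close to $(1-4b_c^2)^{n_c/2}$. For even $n_c$, this is exactly the probability of a tied sample divided by its probability under no drift. A shortage of ties thus estimates the unobservable sum in (2).

We smooth the tie indicator by subsampling. Given $n$ binary observations with $K$ ones, define

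$$U(k,i,f)=\frac{\binom{n-k}{K-i}}{\binom nK f^i(1-f)^{k-i}},$$

with out-of-range binomial coefficients equal to zero. This is the conditional probability that a random $k$-subsample has $i$ ones, divided by the Binomial$(k,f)$ probability of $i$. For Bernoulli$(\eta)$ observations,

$$\mathbb E\,U(k,i,f)=\Big(\frac\eta f\Big)^i\Big(\frac{1-\eta}{1-f}\Big)^{k-i}.\tag{3}$$

Both certificates below use a level $\delta\in(0,1)$, a smoothing parameter $\gamma$, and statewise statistics $T_c$. They report

$$\widehat\kappa=-\log\Big(r+\sum_cq_cT_c\Big),\qquad r=\frac{3\|q\|_2}{\gamma^{1/4}\sqrt\delta}.\tag{4}$$

For the first certificate, let $M_c=\max\{f_c,1-f_c\}$. Independently round each label to $X_{ci}\in\{-1,1\}$ with conditional mean $(Y_{ci}-f_c)/M_c$. Set

$$d_c=\frac1{M_c}\sum_iX_{ci},\qquad j_c=\lceil\gamma n_c/2\rceil,$$

$$T_c=e^{-j_c}+(1-e^{-j_c})\,U(n_c-2j_c,\ n_c/2-j_c,\ 1/2),$$

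where $U$ counts the positive signs.

**Theorem 1 (Tie certificate).** *Let $0<\gamma\le1/3$ and let every $n_c\ge4$ be even. For all $q,f,\eta$, inequality (2) holds with probability at least $1-\delta$. Also, with probability at least $1-\delta$,*

$$1-e^{-\widehat\kappa}\ge\omega\sum_cq_c\big\{1-(1-b_c^2/M_c^2)^{n_c/2}\big\}-2r,$$

*where $\omega=\min_c(1-e^{-j_c})(1-2j_c/n_c)\ge0.3$.*

The factor $\omega$ tends to $1-\gamma$ as the counts grow. Rounding loses information when $f_c\ne1/2$, so the second certificate uses the original labels. Set

$$d_c=\frac{\sum_i(Y_{ci}-f_c)}{(1+\gamma)v_c},\qquad k_c=\lfloor(1-4\gamma)n_c\rfloor.$$

Write $k_cf_c=i_c+\xi_c$, with $i_c$ an integer and $0\le\xi_c<1$, and let

$$T_c=\gamma+(1-\gamma)\big\{(1-\xi_c)U(k_c,i_c,f_c)+\xi_cU(k_c,i_c+1,f_c)\big\}.$$

**Theorem 2 (Variance-adaptive tie certificate).** *Let $0<\gamma\le1/20$ and suppose $n_cv_c\ge3\gamma^{-2}\log\{2/(\gamma\delta)\}$ in every state. For all $q,\eta$, inequality (2) holds with probability at least $1-\delta$. Also, with probability at least $1-\delta$,*

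$$1-e^{-\widehat\kappa}\ge(1-7\gamma)(1-e^{-R})-2r,\qquad R=-\log\sum_cq_ce^{-n_cb_c^2/(2v_c)}.$$

### 3.3 THE LIMIT FOR EVERY REPAIR

An audit could guess one particular $\eta$, so a converse must leave something unknown. We hide only the signs of the drifts. Fix magnitudes $0\le\beta_c<\min\{f_c,1-f_c\}$, and let $b_c=\pm\beta_c$ with independent fair signs. The Hellinger affinity between the two possible label laws is

$$A_c=\sqrt{f_c^2-\beta_c^2}+\sqrt{(1-f_c)^2-\beta_c^2}.$$

**Theorem 3 (Reach ceiling).** *Let $0<\gamma\le1/2$. For every audit, even one that knows $\beta$, with probability at least $1-2\delta$ over the signs and the audit,*

$$1-e^{-\operatorname{reach}}\le\frac H{1-\gamma}+\frac{4\log(6/\gamma)\,\|q\|_2}{\sqrt\delta}.$$

*Here $H=\sum_cq_c(1-A_c^{n_c})$ for a fixed allocation, and $H=B\max_cq_c(1-A_c)$ for an adaptive audit.*

*Proof sketch.* Weight each state by the square root of the posterior odds against its true sign. Under these weights, right and wrong moves cancel in expectation. A small additional deletion of helpful traffic makes the gain nonpositive with high probability, however unevenly the repair moves the states.

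**Corollary 1 (Exact first-order reach).** *Consider a sequence of contracts and fixed allocations with $\min_cn_cv_c\to\infty$, $R$ bounded, and $R/\|q\|_2\to\infty$.*

*(a) With $\gamma,\delta\to0$ sufficiently slowly, Theorem 2 certifies $\widehat\kappa\ge(1-o(1))R$ with probability tending to one, whatever the drift signs.*

*(b) Under the random signs of Theorem 3, every repair fitted from these labels has reach at most $(1+o(1))R$ with probability tending to one.*

Thus one direction is first-order optimal at every such profile of magnitudes, whether the drift is sparse, dense, or mixed.

### 3.4 LABEL COST AND ALLOCATION

No repair helps on a mix where the source is already correct. We therefore consider targets whose staleness persists:

$$\mathcal P(\kappa,\varepsilon)=\{\eta:\ G(p)\ge\varepsilon\text{ whenever }\mathrm{KL}(p\|q)\le\kappa\}.$$

For $\eta\in\mathcal P(\kappa,\varepsilon)$ and $0\le s\le\kappa$, identity (1) gives

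$$-\log\sum_cq_ce^{-sb_c^2/\varepsilon}=\min_p\{sG(p)/\varepsilon+\mathrm{KL}(p\|q)\}\ge s.\tag{5}$$

For example, take $\kappa\le1$ and even counts $n_c\ge\max\{4,2\kappa/\varepsilon\}$. Theorem 1 and (5) give $\widehat\kappa\ge\kappa/6-2r$ with probability at least $1-\delta$, for any source map.

The sharp constant follows from Theorems 2 and 3. Call a sequence of contracts *balanced* if all $mq_c$ and $v_c$ lie between fixed positive constants. Write $V=\sum_cv_c$.

**Theorem 4 (Sharp cost of usage shift).** *Consider balanced contracts with $\kappa\to0$, $\kappa\sqrt m\to\infty$, and $\kappa/\varepsilon\to\infty$. Fix $t\in(0,1]$ and let*

$$B=\lfloor2t\kappa V/\varepsilon\rfloor.$$

*(a) The allocation $n_c=\lfloor2t\kappa v_c/\varepsilon\rfloor$ certifies $\widehat\kappa\ge(t-o(1))\kappa$ with probability $1-o(1)$, uniformly over $\mathcal P(\kappa,\varepsilon)$.*

*(b) For every adaptive audit with budget $B$, there is an $\eta\in\mathcal P(\kappa,\varepsilon)$ on which its repair has reach at most $(t+o(1))\kappa$ with probability $1-o(1)$.*

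Each nat therefore costs $2V/\varepsilon$ labels, or $m/(2\varepsilon)$ when $f\equiv1/2$. The gain does not decay with $m$. If $\max_cb_c^2=O(\varepsilon)$ in (a), the gain certified on the ball of radius $t\kappa/2$ has order at least $\kappa\varepsilon$ in probability.

An $\ell_1$ ball behaves differently because it can put constant mass on one state.

**Proposition 2 (Cost of an $\ell_1$ ball).** *Let $q$ be uniform, let $f\equiv1/2$, and fix $\tau\in(0,1]$. There is $c_\tau>0$ with the following property as $m\to\infty$. If $\varepsilon\le(\tau/32)^2$ and $B\le c_\tau m\log m/\varepsilon$, every adaptive audit has a target with $\min_cb_c^2\ge\varepsilon$ on which, with probability $1-o(1)$,*

$$\min_{\|p-q\|_1\le\tau}\Delta(p)\le0.$$

This order is attained. With $\lceil\log(2m/\delta)/\varepsilon\rceil$ labels per state, Hoeffding's inequality shows that the cellwise refit has $\Delta(p)\ge G(p)-\varepsilon/2$ for all $p$, with probability at least $1-\delta$.

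### 3.5 LABEL–CERTIFY–DEPLOY PROTOCOL

**Algorithm 1: repair certified against usage shift.**

1. Register the contract, masses, counts, $\gamma$, and $\delta$.
2. Collect the labels and compute $d_c$ and $T_c$ for either certificate.
3. Compute $\widehat\kappa$ from (4) and choose the shift tolerance $\kappa\ge0$.
4. If $\widehat\kappa>\kappa$ and $d\ne0$, deploy the repair in Proposition 1 and report its gain bound. Otherwise keep the source map.

The probability of reporting a false bound is at most $\delta$. Since (2) does not involve $\kappa$, the tolerance may be chosen after seeing the labels.

## 4 EXAMPLES AND DISCUSSION

**Does staleness determine reach?** Table 1 evaluates the formulas on three targets with the same window staleness, $G(q)=0.01$. Their ceilings differ by a factor of six. Concentrated drift is easy to measure within a state, but a small usage shift removes the traffic that benefits.

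Table 1: Calculated reach in nats as $\|q\|_2\to0$, with $f\equiv1/2$ and 20 labels per state. The certificate uses $\gamma=0.2$, and the ceiling is $-\log(1-H)$.

| Drifted mass | Drift magnitude | Certified (Theorem 1) | Ceiling (Theorem 3) |
|---|---|---|---|
| 1 | 0.1 | 0.276 | 0.408 |
| 1/4 | 0.2 | 0.177 | 0.231 |
| 1/16 | 0.4 | 0.056 | 0.065 |

**What does splitting cost?** Theorem 3 applies to each candidate using only its fitting labels. A union bound extends it to a menu of fixed size. In the regime of Theorem 4, an even fit–certify split therefore forfeits at least half of the attainable worst-case reach.

**Scope.** The remainder $r$ is small only when traffic is spread over many states, so these bounds do not help verdict-only contracts. The sufficient counts in Theorem 2 are large. The converse concerns unstructured signs, and known structure in the drift may allow greater reach. Labels are independent draws within states, and $\eta$ stays fixed after the audit. We report no experiments.

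## 5 CONCLUSION

On a fine contract, the usage shift that a repair can survive is determined by the affinity between each drift and its mirror image. Ties with the source map reveal the average affinity even when individual drifts cannot be estimated. This yields a certificate, a matching converse, and a sharp label cost for small shifts. The exact constant for adaptive audits at nonvanishing $\kappa$ remains open.

## A PROOFS

Write $W_c=e^{-b_cd_c}$. We drop the index $c$ in single-state calculations and repeatedly use

$$1-z^s\ge s(1-z),\qquad z\in[0,1],\ s\in(0,1].\tag{6}$$

### A.1 PROOF OF PROPOSITION 1

*Proof.* By (1) and (2), $\sum_cp_cb_cd_c\ge\widehat\kappa-\kappa>0$ throughout the ball. Hence $D>0$. A step $\alpha d$ with $\alpha>0$ gains at least $2\alpha(\widehat\kappa-\kappa)-\alpha^2D$. Take $\alpha=(\widehat\kappa-\kappa)/D$. Clipping cannot increase the distance to any $\eta_c\in[0,1]$. □

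### A.2 PROOF OF THEOREM 1

*Proof.* Let $N=n/2$ and $x=b/M=\mathbb EX$. Since $N\ge2$ and $\gamma\le1/3$, we have $1\le j\le N/2$, which gives $\omega\ge0.3$. Hoeffding's lemma gives $\mathbb Ee^{-sX}\le e^{-sx+s^2/2}$. Taking $s=x$ and $s=2x$ yields

$$\mathbb EW\le e^{-Nx^2},\qquad \mathbb EW^2\le1.$$

By (3), $\mathbb EU=(1-x^2)^{N-j}$, so $\mathbb ET\ge\max\{e^{-j},(1-x^2)^{N-j}\}$. If $x^2\ge j/N$, the first entry is at least $e^{-Nx^2}$. Otherwise,

$$(N-j)\log(1-x^2)\ge-\frac{(N-j)x^2}{1-x^2}\ge-Nx^2.$$

Thus $\mathbb ET\ge\mathbb EW$ in both cases.

If there are $N+l$ positive signs, then

$$U=4^{N-j}\binom{2j}{j+l}\Big/\binom{2N}{N+l}.$$

This is even in $l$ and nonincreasing for $l\ge0$, because $(j-l)/(j+l+1)\le(N-l)/(N+l+1)$. The sequence $\sqrt j\binom{2j}j4^{-j}$ is increasing, so $U\le\sqrt{N/j}\le\gamma^{-1/2}$. Together with $\mathbb EU\le1$, this gives $\operatorname{Var}T\le\gamma^{-1/2}$.

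The states are independent. Therefore $\sum_cq_c(W_c-T_c)$ has nonpositive mean and standard deviation at most $2\gamma^{-1/4}\|q\|_2$. By Chebyshev's inequality, it exceeds $r$ with probability at most $\delta$. This proves (2).

Finally, (6) gives $1-\mathbb ET\ge\omega\{1-(1-x^2)^N\}$. Chebyshev's inequality gives $\sum_cq_cT_c\le\sum_cq_c\mathbb ET_c+r$ with probability at least $1-\delta$. Substitute into (4). □

### A.3 PROOF OF THEOREM 2

*Proof.* Set

$$\theta=\frac1{1+\gamma},\qquad \nu=nv,\qquad \rho=\frac{|b|}v,\qquad y=\frac{nb^2}{2v}=\frac{\nu\rho^2}2.$$

Call a state *near* if $\rho\le\gamma$ and *far* otherwise. Let $u(Y)=b(Y-f)/v$, and let $\mathbb E_f$ denote expectation under Bernoulli$(f)$. Then $1+u$ is the likelihood ratio of $\eta$ to $f$, and

$$|u|\le\rho,\qquad \mathbb E_fu=0,\qquad n\mathbb E_fu^2=2y,\qquad W=e^{-\theta\sum_iu(Y_i)}.$$

**Moments of $W$.** Using $e^\rho\ge1+\rho+\rho^2/2$ in the last step,

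$$1-(1+u)e^{-u}=u^2\int_0^1se^{-su}\,ds\ge u^2\int_0^1se^{-s\rho}\,ds\ge\frac{u^2}{2(1+\rho)^2}.$$

Since $\mathbb Ee^{-u}=\mathbb E_f(1+u)e^{-u}$, independence and Jensen's inequality give $\mathbb EW\le\exp\{-\theta y/(1+\rho)^2\}$. Hence

$$\mathbb EW\le e^{-\theta^3y}\ \text{ (near)},\qquad \mathbb EW\le e^{-\theta^3\nu\gamma^2/2}\le\gamma\delta/2\ \text{ (far)}.\tag{7}$$

The function $(1+u)e^{-2\theta u}$ has second derivative $-4\theta e^{-2\theta u}\{1-\theta(1+u)\}$, so it is concave for $u\le\gamma$. Jensen's inequality under $\mathbb E_f$ then gives $\mathbb EW^2\le1$ in near states.

**Mean of $T$.** Write $T=\gamma+(1-\gamma)\bar U$ and $L_z=1+u(z)$ for $z\in\{0,1\}$. By (3),

$$\mathbb E\bar U=L_1^iL_0^{k-1-i}\{(1-\xi)L_0+\xi L_1\}.$$

Let $\chi(u)=u-\log(1+u)\ge0$ and $J=\mathbb E_f\chi(u)$. The weighted arithmetic–geometric mean inequality gives $\mathbb E\bar U\ge e^{-kJ}$.

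For an upper bound, use $\log z\le z-1$ on the factor in braces. The terms linear in $u$ sum to $k\mathbb E_fu=0$, leaving

$$\log\mathbb E\bar U\le-i\chi(u(1))-(k-1-i)\chi(u(0))\le-(k-1/v)J\le-(1-5\gamma)nJ.$$

The last step uses $\gamma\nu\ge2$. If $\eta\in\{0,1\}$, the bound holds with $\mathbb E\bar U=0$ and $J=\infty$.

From $\chi(u)=u^2\int_0^1s(1+su)^{-1}ds$, we obtain $nJ\ge y/(1+\rho)$, and $nJ\le y/(1-\rho)$ when $\rho<1$. In near states it follows that

$$\mathbb ET\ge\mathbb E\bar U\ge e^{-(1-4\gamma)y/(1-\gamma)}\ge e^{-\theta^3y}\ge\mathbb EW.\tag{8}$$

We also have $\mathbb E\bar U\le e^{-(1-6\gamma)y}$ in near states and $\mathbb E\bar U\le e^{-(1-6\gamma)\nu\gamma^2/2}\le\gamma$ in far states. By (6), every state satisfies

$$1-\mathbb ET\ge(1-7\gamma)(1-e^{-y}).\tag{9}$$

**Variance of $T$.** Fix $l\in\{i,i+1\}$. The assumptions imply $1\le l\le k-1$, $k\ge3n/4$, and $kv\ge100$. Recall that $U(k,l,f)$ is a hypergeometric probability divided by a binomial probability.

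A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). If its variance is $s^2$, Fourier inversion therefore bounds each point probability by

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-s^2(1-\cos x)}dx\le\frac{\sqrt{\pi/8}}s.$$

When the probability of $l$ is nonzero, $K\ge l$ and $n-K\ge k-l$. Thus

$$s^2=k\frac{K(n-K)}{n^2}\frac{n-k}{n-1}\ge4\gamma\,\frac{k\,l(k-l)}{n^2}.$$

Stirling's bound (Cover & Thomas, 2006, Lemma 17.5.1) gives

$$\binom klf^l(1-f)^{k-l}\ge\sqrt{\frac k{8l(k-l)}}\;e^{-k\,\mathrm{kl}(l/k\|f)}.$$

The Bernoulli divergence here satisfies $k\,\mathrm{kl}(l/k\|f)\le(l-kf)^2/(kv)\le1/(kv)$. Combining these bounds,

$$U(k,l,f)\le\frac{\sqrt\pi\,e^{1/(kv)}\,n}{2k\sqrt\gamma}\le\frac2{\sqrt\gamma}.$$

Since $\mathbb E\bar U\le1$, we get $\operatorname{Var}T\le2\gamma^{-1/2}$.

**Combining states.** By (8), the near-state sum of $q_c(W_c-T_c)$ has nonpositive mean. Its standard deviation is at most $(1+\sqrt2\gamma^{-1/4})\|q\|_2\le2\gamma^{-1/4}\|q\|_2$, so it exceeds $r$ with probability at most $4\delta/9$. By (7) and Markov's inequality,

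$$\sum_{\rm far}q_cW_c\le\gamma\sum_{\rm far}q_c\le\sum_{\rm far}q_cT_c$$

with probability at least $1-\delta/2$. This proves (2). The lower bound on $\widehat\kappa$ follows from (9) and Chebyshev's inequality for $\sum_cq_cT_c$. □

### A.4 PROOF OF THEOREM 3 AND COROLLARY 1

*Proof of Theorem 3.* Condition on the transcript, including the audit's randomness. The repair is now fixed. The drift signs remain independent because the likelihood factorizes over states.

Let $\sigma_c=1$ if the drift sign agrees with the sign of $a_c$, taking zero as positive, and let $\sigma_c=-1$ otherwise. Let $\pi_c\in(0,1)$ be the posterior probability that $\sigma_c=1$. Define

$$Z_c=2\sqrt{\pi_c(1-\pi_c)},\qquad \ell_c=\tfrac12\log\frac{\pi_c}{1-\pi_c},\qquad w_c=e^{-\sigma_c\ell_c}.$$

For any function $h$, conditional expectations satisfy

$$\mathbb E\{w_ch(\sigma_c)\}=\tfrac12Z_c\{h(1)+h(-1)\},\qquad \mathbb Ew_c^2=1.\tag{10}$$

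**Constructing the mix.** Let $\mathcal K=\{c:Z_c\ge\gamma\}$ and $g_c=q_c|a_c|\beta_c$. On $\mathcal K$, put $\vartheta_c=\min\{1,\lambda g_c/Z_c\}$. If possible, choose $\lambda>0$ so that

$$\sum_{\mathcal K}Z_c^2\vartheta_c^2=8/\delta.\tag{11}$$

Otherwise choose $\lambda$ so large that $\vartheta_c=1$ whenever $g_c>0$. By continuity, the sum in (11) is then below $8/\delta$. Set

$$\widetilde w_c=w_c\big(1-\vartheta_c\mathbf 1\{\sigma_c=1\}\big)$$

on $\mathcal K$, and $\widetilde w_c=0$ elsewhere.

**Its gain.** Let $\Sigma=\sum_cq_c\widetilde w_ca_cb_c=\sum_cg_c\sigma_c\widetilde w_c$. Every term with $\vartheta_c=1$ is nonpositive. Thus $\Sigma\le0$ surely if (11) is unattainable. If (11) holds, the same observation gives

$$\lambda\Sigma\le\sum_{\mathcal K}Z_c\vartheta_c\sigma_c\widetilde w_c.$$

By (10), the right side has mean $-4/\delta$ and variance at most $8/\delta$. Hence $\Sigma\le0$ with probability at least $1-\delta/2$.

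**Its divergence.** Let $Q=\sum_cq_c\widetilde w_c(1-\log w_c)$ and $\Lambda=1+\log(2/\gamma)$. Since $Z_c=1/\cosh\ell_c$, we have $1+|\ell_c|\le\Lambda$ on $\mathcal K$. By (10) and Cauchy–Schwarz,

$$\mathbb EQ=\sum_{\mathcal K}q_cZ_c\{1-\tfrac12\vartheta_c(1+\ell_c)\}\ge\sum_{\mathcal K}q_cZ_c-\Lambda\sqrt{2/\delta}\,\|q\|_2.$$

Also $\operatorname{Var}Q\le\Lambda^2\|q\|_2^2$, and $1-Z_c>1-\gamma$ outside $\mathcal K$. Therefore, with probability at least $1-\delta/2$,

$$1-Q\le\frac{\sum_cq_c(1-Z_c)}{1-\gamma}+\Lambda\sqrt{8/\delta}\,\|q\|_2.\tag{12}$$

We claim that $\Sigma\le0$ implies $e^{-\operatorname{reach}}\ge Q$. This is immediate if $Q\le0$. Otherwise $\Omega=\sum_cq_c\widetilde w_c>0$, and the mix $p_c=q_c\widetilde w_c/\Omega$ has $\Delta(p)\le2\Sigma/\Omega\le0$. Since $\widetilde w_c\le w_c$,

$$e^{-\mathrm{KL}(p\|q)}\ge\Omega\exp\Big(-\sum_cp_c\log w_c\Big)\ge\Omega\Big(1-\sum_cp_c\log w_c\Big)=Q.$$

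**Information in the labels.** Now remove the conditioning. Let $Z_c(s)$ be twice the geometric mean of the two posterior sign probabilities after $s$ labels. It starts at one, ends at $Z_c$, and changes only when $c$ is sampled. At such a step, Bayes' rule gives

$$\mathbb E\{Z_c(s+1)\mid\text{past}\}=A_cZ_c(s).$$

For a fixed allocation, the $Z_c\in[0,1]$ are independent with means $A_c^{n_c}$.

For an adaptive audit, decompose each $1-Z_c(s)$ into a predictable part and a martingale. The predictable parts have $q$-weighted sum at most $B\max_cq_c(1-A_c)$. The martingales are orthogonal, because only one moves at each step. For a step from $Z$ to $Z'$, conditionally on the past,

$$\operatorname{Var}Z'=\mathbb E(Z'^2-Z^2)+(1-A^2)Z^2\le\mathbb E\{(1-Z')^2-(1-Z)^2\},$$

since $(1-A^2)Z^2\le2(1-A)Z$. Summing over steps shows that each martingale has variance at most one.

In both cases, Chebyshev's inequality gives $\sum_cq_c(1-Z_c)\le H+\|q\|_2/\sqrt\delta$ with probability at least $1-\delta$. Combine this with (12), using $2+\sqrt8\Lambda\le4\log(6/\gamma)$. □

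*Proof of Corollary 1.* Let $\gamma,\delta\to0$ slowly enough that Theorem 2 applies and both remainders are $o(R)$. Because $R$ is bounded, a relative $o(1)$ error in $1-e^{-R}$ gives a relative $o(1)$ error in $R$. This proves (a).

For (b), use the notation of A.3, so that $A=\mathbb E_f\sqrt{1-u^2}$. In near states, Jensen's inequality gives $A^n\ge e^{-y/(1-\gamma^2)}$. In far states, $e^{-y}\le\gamma$. With (6), both cases give $1-A^n\le(1-e^{-y})/(1-\gamma)$. Thus $H\le(1-e^{-R})/(1-\gamma)$, and Theorem 3 applies. □

### A.5 PROOF OF THEOREM 4

*Proof.* Balance gives $\|q\|_2=O(m^{-1/2})=o(\kappa)$. Let $\gamma,\delta\to0$ sufficiently slowly.

(a) The counts sum to at most $B$, and $\min_cn_cv_c\to\infty$. They satisfy $n_c/(2v_c)\ge s/\varepsilon$ for some $s=(t-o(1))\kappa\le\kappa$. By (5), $R\ge s$. Apply Theorem 2.

(b) Choose a constant $C$ with $v_c/(Vq_c)\le C$ for all $c$, and set

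$$\beta_c^2=\frac{\varepsilon'v_c}{Vq_c},\qquad \varepsilon'=\frac{\varepsilon}{1-C\sqrt{2\kappa}}=(1+o(1))\varepsilon.$$

Then $G(q)=\varepsilon'$. On the KL ball, Pinsker's inequality gives $G(p)\ge\varepsilon'-C\varepsilon'\sqrt{2\kappa}=\varepsilon$. Every sign pattern therefore lies in $\mathcal P(\kappa,\varepsilon)$.

The magnitudes tend to zero uniformly, so

$$q_c(1-A_c)=(1+o(1))\frac{q_c\beta_c^2}{2v_c}=(1+o(1))\frac{\varepsilon}{2V}.$$

Theorem 3 applies with $H=(t+o(1))\kappa$. Averaging over signs supplies one target with the stated property. □

For the gain claim following the theorem, suppose $\max_cb_c^2=O(\varepsilon)$. Each $\sqrt{\varepsilon/\kappa}\,d_c$ then has bounded mean and, by Hoeffding's lemma, bounded sub-Gaussian variance proxy. Thus $\mathbb E\exp(c_0\varepsilon d_c^2/\kappa)\le2$ for some constant $c_0>0$. Identity (1) and Markov's inequality give $D=O_P(\kappa/\varepsilon)$. Proposition 1 gives the claim.

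### A.6 PROOF OF PROPOSITION 2

*Proof.* Independently declare each state *reversed* with probability $m^{-1/2}$. Set $b_c=-8\sqrt\varepsilon/\tau$ on the reversed set $J$, and $b_c=\sqrt\varepsilon$ elsewhere. All reliabilities lie in $[1/4,3/4]$. Let $k=\lfloor\tau m/4\rfloor$, and let $I$ contain the $k$ states with the largest $a_c$. We first show that $I\cap J\ne\emptyset$ with probability $1-o(1)$.

Generate each state's label stream in advance. At most $k/4$ states receive more than $n_0=4B/k$ labels. In an unreversed state, each increment of the reversed-to-unreversed log likelihood ratio has mean at least $-C_\tau\varepsilon$ and variance at most $C_\tau\varepsilon$. Choose $c_\tau$ so that $C_\tau\varepsilon n_0\le(\log m)/8$.

By Kolmogorov's maximal inequality, this log ratio falls below $-(\log m)/4$ within $n_0$ labels with probability at most $8/\log m$. The expected number of states that are reversed or have such a fall is $o(k)$. Thus, with probability $1-o(1)$, there are at most $k/4$ of them.

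Consequently, with probability $1-o(1)$, at least $k/2$ states of $I$ have posterior odds of reversal at least $m^{-3/4}$. This event depends only on the transcript. Given such a transcript, posterior independence bounds the probability that $I\cap J=\emptyset$ by $(1+m^{-3/4})^{-k/2}=o(1)$.

Now suppose $I\cap J\ne\emptyset$ and $|J|\le k$, and let $\alpha=\min_Ia_c$. If $\alpha\ge0$, move all the mass of $I\cup J$ to one state of $I\cap J$. For large $m$,

$$\sum_cp_ca_cb_c\le\alpha\sqrt\varepsilon-\frac km\cdot\frac{8\alpha\sqrt\varepsilon}\tau\le0.$$

If $\alpha<0$, move that mass to a state outside $I\cup J$. Every state with positive mass then has $a_cb_c\le0$. In both cases $\Delta(p)\le0$ and $\|p-q\|_1\le4k/m\le\tau$. Averaging over $J$ gives a fixed target. □
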